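# Smoothed Fréchet weights from time correlated curve data in manifolds: a consistency criterion and the exact limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression between manifold-valued curves requires the inverse covariance operator of the log-mapped regressor. Torres-Signes, Frías and Ruiz-Medina place a fixed smoothing operator on both sides of this inverse, and then substitute the empirical covariance. It is determined here when this works, the empirical operator being inverted in the Moore–Penrose sense. For functional linear processes, the answer does not depend on the smoother. The weights are consistent if and only if the residual left by $m$ principal components has slowly varying variance and becomes uncorrelated in time. The first condition is also necessary for a class of nonlinear processes, and it excludes Hölder continuous curves. For regularly varying eigenvalues and asymptotically diagonal dynamics, the exact limits of the weights and of the predictor are obtained. With eigenvalues $k^{-\alpha}$ and AR(1) dependence of coefficient $\rho$, the log-mapped regressor is in effect multiplied by $\alpha(1+\rho^2)/(1-\rho^2)$.

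*Keywords:* Fréchet functional regression, functional time series, Moore–Penrose inverse, Riemannian manifold, weak consistency.

## 1 Introduction

Global Fréchet regression [15] predicts a response in a metric space by a weighted Fréchet mean. The weights involve the inverse covariance of the regressor. For curve data this inverse is unbounded, and it is usually truncated or penalized (see [4], [9] for the related Mahalanobis distance). A different route is taken in [18], for time correlated curves in a compact manifold. The weights are built from $\sqrt{\mathcal K}\,\mathcal R^{-1}\sqrt{\mathcal K}$, where $\mathcal R$ is the covariance operator and $\mathcal K$ is a fixed smoother making the product bounded. The empirical covariance $\widehat{\mathcal R}$ then replaces $\mathcal R$, so nothing is tuned to the sample size. Can a fixed smoother take the place of regularization? If it cannot, what does the predictor estimate?

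Pseudo-inverses of sample covariance matrices are studied in [5], for independent vectors whose dimension is proportional to the sample size. In infinite dimensions, the closest results concern the risk of minimum norm interpolation. Its consistency is tied to very slow eigenvalue decay in [3]. For eigenvalues $k^{-\alpha}$, the risk is predicted in [12] to be $\alpha$ times the noise variance, and sharp asymptotics for independent observations are proved in [7]. The same constant appears below when time correlation is absent. Under time correlation, risk bounds up to constants are given in [14], for Gaussian processes with independent score sequences. Exact risk formulas are derived in [2], [13] for separable covariances in the proportional regime.

The present paper gives a necessary and sufficient condition for consistency of the weights, for arbitrary eigenvalues and for scores that may be cross-correlated in time (Theorem 1). Its restriction on the eigenvalues persists for nonlinear processes, with no representation by independent coordinates and no two-sided concentration of quadratic forms (Theorem 2). The exact limit is found without separability (Theorems 3 and 4). It depends on the time correlation of the principal components of arbitrarily high order, however little variance they carry.

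Section 2 fixes notation, and Section 3 introduces the assumptions and the weights. The results are stated in Section 4. Section 5 works out an example on the sphere, and Section 6 contains final comments. Proofs are given in the appendices.

## 2 Preliminaries

Let $\mathcal M$ be a compact connected Riemannian submanifold of $\mathbb R^{d_0}$, and let $\mathcal T$ be a compact interval. The space $\mathcal C_{\mathcal M}(\mathcal T)$ of continuous curves carries the supremum geodesic distance $d_\infty$. Let $(X_s,Y_s)_{s\in\mathbb Z}$ be a strictly stationary sequence of pairs of such curves. As in [8], [18], the pointwise Fréchet mean $\mu$ of $X_0$ is assumed unique and continuous, with $X_0(t)$ inside the injectivity radius at $\mu(t)$.

The log-mapped regressor $V_s=\log_\mu X_s$ is a centered element of the Hilbert space $\mathbb H$ of square integrable vector fields along $\mu$. Its covariance operator $\mathcal R$ is assumed to have infinite rank. Thus
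$$V_s=\sum_{k\ge1}\sqrt{\lambda_k}\,\xi_{s,k}\,e_k,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad E\xi_{s,k}\xi_{s,l}=\delta_{kl},$$
with orthonormal $e_k$, whose closed span is identified with $\ell^2$. The variance and the autocorrelations of the residual left by $m$ components are
$$r_m=\sum_{k>m}\lambda_k,\qquad \varrho_m(j)=\frac1{r_m}\sum_{k>m}\lambda_k\,E\,\xi_{0,k}\xi_{j,k}.$$

Vector, operator and Hilbert–Schmidt norms are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. Write $\oint\varphi=(2\pi)^{-1}\int_{-\pi}^{\pi}\varphi(\omega)\,d\omega$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line.

## 3 Fréchet weights under dependent curve data

### 3.1 Model assumptions

Fix $0<a\le1\le b<\infty$. Two alternative scenarios are considered.

**(L)** The score vector is a linear process, $\xi_s=\sum_{j\in\mathbb Z}L_j\varepsilon_{s-j}$. The $\varepsilon_{s,k}$ are independent, centered, of variance one, and uniformly sub-Gaussian. The $L_j$ are operators on $\ell^2$ with $\sum_j\|L_j\|<\infty$. The spectral density
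$$F(\omega)=\Big(\sum_jL_je^{-ij\omega}\Big)\Big(\sum_jL_je^{-ij\omega}\Big)^{*}$$
satisfies $aI\le F(\omega)\le bI$. Its diagonal entries are denoted by $f_k$. Note that $\oint F=I$.

**(N)** For every nonzero $u\in\ell^2$, $E\exp\langle\xi_0,u\rangle\le\exp(b|u|^2)$ and $P(\langle\xi_0,u\rangle=0)=0$. For all $n$ and all measurable $\varphi_i\ge0$,
$$\prod_{i=1}^n\big[E\varphi_i(X_0)^a\big]^{1/a}\le E\prod_{i=1}^n\varphi_i(X_i)\le\prod_{i=1}^n\big[E\varphi_i(X_0)^b\big]^{1/b}.\tag{1}$$

**Remark 1.** Inequality (1) holds for independent curves. By [6, Theorem 1] and finite-dimensional approximation, it also holds when $X_s$ is any measurable function of $G_s$, where the $G_s$ are jointly Gaussian, each is standard in $\mathbb R^{\mathbb N}$, and their joint covariance lies between $aI$ and $bI$.

### 3.2 Smoothed weights

A positive semidefinite operator $\mathcal K$ on $\mathbb H$ is *admissible* if $\sqrt{\mathcal K}=\mathcal R^{1/2}D$ for a bounded $D:\mathbb H\to\ell^2$. This is the continuous embedding in condition (b) of [18], read on tangent fields. The normalization and coordinatewise form of $\mathcal K$ used there are not imposed.

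Let $\bar V$ be the mean of $V_1,\dots,V_n$, and let $\widehat{\mathcal R}=n^{-1}\sum_i(V_i-\bar V)\otimes(V_i-\bar V)$. This operator has finite rank, so the inverse written in [18] is read as the Moore–Penrose inverse $\widehat{\mathcal R}^{+}$. Put
$$B_n=\mathcal R^{1/2}\,\widehat{\mathcal R}^{+}\,\mathcal R^{1/2}.$$
Then $\sqrt{\mathcal K}\,\widehat{\mathcal R}^{+}\sqrt{\mathcal K}=D^*B_nD$. The theoretical and empirical weights, as functions of log-mapped curves, are
$$s(v',v)=1+\langle Dv,Dv'\rangle,\qquad s_n(v',v)=1+\langle D(v-\bar V),B_nD(v'-\bar V)\rangle.$$
The weights are called *consistent* if $s_n(v',v)\to s(v',v)$ for all $v,v'$ in the support of $V_0$.

### 3.3 Loss functions

Let $\mathcal Y\subset\mathcal C_{\mathcal M}(\mathcal T)$ be compact, and let $\Lambda(y',y)=\int_{\mathcal T}d_{\mathcal M}^2(y'(t),y(t))\,dt$. For a bounded operator $\Theta$ on $\ell^2$, define
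$$M_\Theta(y,v)=E\big[(1+\langle Dv,\Theta DV_0\rangle)\Lambda(Y_0,y)\big],\qquad \widehat M_n(y,v)=\frac1n\sum_{i=1}^ns_n(V_i,v)\Lambda(Y_i,y).$$
Minimizers over $y\in\mathcal Y$ are denoted by $Y_\Theta(v)$ and $\widehat Y_n(v)$. The theoretical predictor of [18] corresponds to $\Theta=I$.

## 4 Consistency and limit of the weights

**Theorem 1.** *Under (L), the following statements are equivalent.*

1. *The weights are consistent for some nonzero admissible smoother.*
2. *The weights are consistent for every admissible smoother.*
3. *As $m\to\infty$, $m\lambda_m/r_m\to0$, and $\varrho_m(j)\to0$ for every $j\ne0$.*

*When they hold, $\|B_n\|=O_P(1)$ and $B_ng\to g$ for every $g\in\ell^2$.*

**Theorem 2.** *Under (N), consistency of the weights for some nonzero admissible smoother implies $m\lambda_m/r_m\to0$.*

Both results are proved in Appendix B, by projecting a smoothed curve on the span of the sample. Consistency forces the first $m$ standardized coordinates of the projection to carry the usual sampling error. Least squares removes most of that error unless the remaining components dominate them.

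Since $m\lambda_{2m}\le r_m-r_{2m}\le m\lambda_m$, the eigenvalue condition is equivalent to $r_{2m}/r_m\to1$, that is, to slow variation of $r_m$.

**Corollary 1.** *Assume (L) or (N). If, for some $\gamma>0$, the $\gamma$-Hölder constant of $V_0:\mathcal T\to\mathbb R^{d_0}$ is square integrable, then no nonzero admissible smoother gives consistent weights.*

Indeed, principal components approximate $V_0$ at least as well as step functions do. Hence $r_m=O(m^{-2\gamma})$, which excludes slow variation. The corollary applies under the Lipschitz condition (iii) of [18] when the curves stay uniformly inside the injectivity radius.

To identify the limit, the following conditions are added to (L). Here $\mathcal C$ is the Banach space of real, even, continuous, $2\pi$-periodic functions.

- **R.1** The sequence $\lambda_k$ is regularly varying with index $-\alpha$, where $\alpha>1$. Put $\beta=1/\alpha$.
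- **R.2** Each $L_j$ is the sum of a diagonal operator and a compact operator.
- **R.3** The measures $m^{-1}\sum_{k\le m}\delta_{f_k}$ converge weakly to a probability measure $\nu$ on $\mathcal C$.

**Theorem 3.** *Under (L) and R.1–R.3, there are unique positive $h,\psi\in\mathcal C$ such that*
$$h=\int f\Big(\oint\frac fh\Big)^{\beta-1}\nu(df),\qquad \psi=1+(1-\beta)\int f\Big(\oint\frac fh\Big)^{\beta-2}\Big(\oint\frac{f\psi}{h^2}\Big)\nu(df).\tag{2}$$
*Define*
$$S_1=\oint\frac Fh,\qquad S_2=\oint\frac{F\psi}{h^2},\qquad \Theta=S_1^{-1}S_2S_1^{-1}.$$
*Then*
$$\|B_n\|=O_P(1),\qquad \langle g,B_ng'\rangle\to\langle g,\Theta g'\rangle\quad\text{for all }g,g'\in\ell^2.\tag{3}$$
*Moreover, $\Theta\ge(1+(\alpha-1)a/b)\,I$.*

**Corollary 2.** *If, in addition, $f_k\to f$ uniformly, then $S_1=\oint F/f$ and*
$$\Theta=S_1^{-1}\Big(\oint\frac F{f^2}\Big)S_1^{-1}+(\alpha-1)\Big(\oint\frac1f\Big)S_1^{-1}.$$

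This follows by checking that $h=f$ and $\psi=1+(\alpha-1)(\oint1/f)f$ solve (2).

**Remark 2.** Three cases show the role of time correlation.

- If $\xi_s=\Psi\xi_{s-1}+(I-\Psi\Psi^*)^{1/2}\varepsilon_s$, with $\Psi$ compact and $\|\Psi\|<1$, then $f=1$ and $\Theta=\alpha I$.
- If the scores are independent AR(1) sequences with a common coefficient $\rho$, then $\Theta=\alpha(1+\rho^2)(1-\rho^2)^{-1}I$.
- If the first $p\ge1$ of these sequences are replaced by white noise, then $\langle e_1,\Theta e_1\rangle=\alpha+2\rho^2/(1+\rho^2)^2$, however large $p$ is.

**Theorem 4.** *Suppose that $(X_s,Y_s)$ is ergodic and that (3) holds for some bounded $\Theta$. Let $\mathcal V\subset\mathbb H$ be compact. Then $\widehat M_n\to M_\Theta$ uniformly on $\mathcal Y\times\mathcal V$. If $Y_\Theta(v)$ is unique for each $v\in\mathcal V$, then*
$$\sup_{v\in\mathcal V}d_\infty\big(\widehat Y_n(v),Y_\Theta(v)\big)\to0.$$

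When $\Theta=\theta I$, one has $Y_\Theta(v)=Y_I(\theta v)$. The empirical predictor at $v$ then estimates the theoretical predictor at $\theta v$, whatever the smoother.

## 5 An example on the sphere

Let $\mathcal M=\mathbb S^2$ and $\mathcal T=[0,1]$. Let $X_s(t)$ have longitude $t$ and latitude
$$U_s(t)=\frac14\sum_{k\ge1}k^{-3}\xi_{s,k}\sqrt2\sin(\pi kt).$$
Two designs are compared. In the first, the $\xi_{s,k}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. In the second, $\xi_{s,k}=\frac12\xi_{s-1,k}+\frac{\sqrt3}2\varepsilon_{s,k}$, with independent symmetric signs $\varepsilon_{s,k}$. This recursion has the same uniform marginal law, so a single curve has the same distribution in both designs.

The curves are uniformly Lipschitz and $|U_s(t)|<\pi/4$. Fréchet means are therefore unique [1], and are obtained by averaging latitudes. Thus $\mu$ runs along the equator, $V_s$ is identified with $U_s$, and $\lambda_k=k^{-6}/16$. Taking logarithms at the empirical Fréchet mean, and carrying them to $\mu$ by parallel transport, gives exactly $V_i-\bar V$. The example therefore also covers estimation of $\mu$.

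Take $Y_s=X_s$ and $\mathcal K=\mathcal R$, and let $\mathcal Y$ be the support of $Y_0$. In terms of latitudes,
$$M_{\theta I}(y,v)=|y-\theta\mathcal Rv|^2+\text{terms free of }y.$$
For $v$ in the support and $0\le\theta\le16$, the minimizer is $\theta\mathcal Rv$. The theoretical predictor is $\mathcal Rv$ in both designs. By Remark 2 and Theorem 4, the empirical predictor converges to $6\mathcal Rv$ in the first design and to $10\mathcal Rv$ in the second.

**Remark 3.** Condition C.1 of [18] requires $\sum_jE[\chi(Y_0)\chi(Y_j)]<\infty$, where $\chi\ge0$ is a squared distance to a fixed curve. Since $(E\chi)^2\le E[n^{-1}\sum_i\chi(Y_i)]^2$, this forces a deterministic response. Theorem 1 of [18], as printed, is thus not contradicted. Under the reading in Section 3.2, the example shows that its conclusion fails when C.1 is understood as summability of covariances.

## 6 Final comments

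A very small ridge removes the inconsistency. Under (L) or (N), if $\widehat{\mathcal R}^{+}$ is replaced by $(\widehat{\mathcal R}+n^{-1}I)^{-1}$, then (3) holds with $\Theta=I$ for every eigenvalue sequence, and Theorem 4 gives a consistent predictor. The argument is standard and is included in Appendix D.

Outside examples such as that of Section 5, the curve $\mu$ has been taken as known. The effect of estimating it on a general manifold is not determined here, nor is the exact limit under (N).

## Appendix A. Auxiliary results

Let $E_n\subset\mathbb R^n$ be the space of vectors with zero sum, and define
$$z_k=n^{-1/2}(\xi_{i,k}-\bar\xi_k)_{i\le n}\in E_n,\qquad Z_m=(z_1,\dots,z_m),\qquad A_m=\sum_{k>m}\lambda_kz_kz_k^T.$$
For $g\in\ell^2$, put $z_g=\sum g_kz_k$ and $\xi_{i,g}=\sum g_k\xi_{i,k}$. Define $T:E_n\to\ell^2$ by $(Tx)_k=\sqrt{\lambda_k}\,z_k^Tx$. Then
$$\widehat{\mathcal R}=TT^*,\qquad B_n=J^*J,\qquad J=T^{+}\mathcal R^{1/2}.$$
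For $\varphi\in\mathcal C$, let $\Gamma(\varphi)$ be the compression to $E_n$ of the $n\times n$ Toeplitz matrix with symbol $\varphi$. Under (L), $Ez_kz_k^T=\Gamma(f_k)/n$, and the array $(\xi_{i,k})_{i\le n,k\ge1}$ equals $\mathcal L\varepsilon$, where $aI\le\mathcal L\mathcal L^*\le bI$.

Three standard tools are used. The first two extend to infinite sequences by truncation.

- The Hanson–Wright inequality [16]: for $\varepsilon$ as in (L),
$$P(|\varepsilon^TM\varepsilon-\operatorname{tr}M|>t)\le2\exp[-c\min(t^2/\|M\|_2^2,\ t/\|M\|)].$$
- The bound in [10]: if $E e^{\langle\zeta,u\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, and $w_k\ge0$, then $\sum w_k\zeta_k^2\le\sigma^2(2\sum w_k+3t\sup w_k)$ with probability at least $1-e^{-t}$.
- The norm of a symmetric $d\times d$ matrix is at most twice the maximum modulus of its quadratic form over a fixed net of at most $9^d$ unit vectors.

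**Lemma 1.** *Let $m\le n$ with $m\to\infty$. Let $w_k\ge0$ be deterministic, possibly depending on $n$, with $W=\sum w_k<\infty$ and $w^*=\sup w_k$. Under (L) or (N), w.h.p.,*
$$\|Z_m^TZ_m-I\|\le C\sqrt{m/n},\qquad \Big\|\sum w_kz_kz_k^T\Big\|\le C(w^*+W/n).\tag{4}$$
*Under (L), w.h.p.,*
$$\Big\|\sum w_k\big(z_kz_k^T-\Gamma(f_k)/n\big)\Big\|\le C\big(w^*+\sqrt{w^*W/n}\big).\tag{5}$$
*Also under (L), if $Z=(Mz_g,Z_m)$ with $M$ deterministic, $\|M\|\le b$ and $|g|=1$, then w.h.p.*
$$\|Z^TZ-EZ^TZ\|\le C\sqrt{m/n}.\tag{6}$$

*Proof.* Assume (L). For a unit $x\in E_n$, $\sum w_k(z_k^Tx)^2$ is a quadratic form in $\varepsilon$, with norm at most $bw^*/n$ and squared Hilbert–Schmidt norm at most $b^2w^*W/n^2$. Hanson–Wright and a net give (5), and hence the second bound in (4). Only $F\le bI$ is used for these two bounds.

For a unit $u$, the form $|Zu|^2$ has norm at most $C/n$ and rank at most $n$, which gives (6). The first bound in (4) follows, since $\|EZ_m^TZ_m-I\|\le b/n$.

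Under (N), the upper bound in (1) yields the Chernoff bounds of independent summands, with changed constants. Apply Bernstein's inequality to $\sum_i\xi_{i,u}^2$, Hoeffding's inequality to $\sum_i\xi_{i,u}$, and a net in $u$. This gives the first bound in (4). For the second, apply [10] to $\zeta=\sum_ix_i\xi_i$ with $t=3n$, and a net in $x\in E_n$. ∎

**Lemma 2.** *Assume (L) or (N). Let $|g|=1$ and $\zeta=(z_k^Tz_g-g_k)_{k\le m}$. There is $c>0$ such that $P(|\zeta|^2\ge cm/n)\ge c$ whenever $1/c\le m\le n$.*

*Proof.* Put $\zeta'_k=n^{-1}\sum_i\xi_{i,k}\xi_{i,g}-g_k$, so that $\zeta_k=\zeta'_k-\bar\xi_k\bar\xi_g$. The tail bounds used above give $E\zeta_k^4\le C/n^2$ and $E(\zeta_k-\zeta'_k)^2\le C/n^2$. Hence $E|\zeta|^4\le Cm^2/n^2$. By the Paley–Zygmund inequality, it suffices to prove that $nE|\zeta'|^2\ge cm-C$.

Under (L), write $(\xi_{i,g})_{i\le n}=\mathcal L_g\varepsilon$. Then $n\zeta'_k$ is the centered quadratic form in $\varepsilon$ with matrix
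$$M_k=\mathcal L^*\big(I_n\otimes\tfrac12(e_kg^T+ge_k^T)\big)\mathcal L,\qquad \|M_k\|_2^2\ge a^2n/2.$$
The diagonal and off-diagonal parts of the form are uncorrelated. Its variance is therefore at least $2\|M_k\|_2^2-2\sum_\iota(M_k)_{\iota\iota}^2$, where $\iota$ indexes the innovations. With $\delta_\iota$ the corresponding unit vectors, Cauchy–Schwarz gives
$$\sum_{k,\iota}(M_k)_{\iota\iota}^2\le\sum_\iota|\mathcal L\delta_\iota|^2|\mathcal L_g\delta_\iota|^2\le b\|\mathcal L_g\|_2^2=bn.$$
Thus $nE|\zeta'|^2\ge a^2m-2b$.

Under (N), insert $\varphi_i=\exp(t\xi_{i,k}\xi_{i,g})$ in the lower bound of (1), and expand at $t=0$. This gives $nE(\zeta'_k)^2\ge a(E\xi_{0,k}^2\xi_{0,g}^2-g_k^2)$. For a small $\epsilon>0$ independent of $k$,
$$E\xi_{0,k}^2\xi_{0,g}^2\ge\epsilon^2\big(1-CP(|\xi_{0,g}|\le\epsilon)^{1/2}\big)\ge\epsilon^2/2.$$
Summing over $k\le m$ completes the proof. ∎

The next separation of leading and trailing components follows [3], [17].

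**Lemma 3.** *Suppose that $A_m$ is invertible on $E_n$. For $\sigma>0$, put $A=A_m/\sigma$ and $\Delta=\operatorname{diag}(\sigma/\lambda_k)_{k\le m}$. On the first $m$ coordinates,*
$$J=A^{-1}Z_m\big(\Delta+Z_m^TA^{-1}Z_m\big)^{-1}.\tag{7}$$
*On the remaining coordinates, $J$ has squared norm at most $\lambda_m\|A_m^{-1}\|$.*

*Proof.* Since $T^*T=A_0$, the first restriction equals $(A+Z_m\Delta^{-1}Z_m^T)^{-1}Z_m\Delta^{-1}$. Multiplying (7) by $A+Z_m\Delta^{-1}Z_m^T$ verifies the formula. The last assertion follows from $\|T^{+}\|^2=\|A_0^{-1}\|\le\|A_m^{-1}\|$. ∎

From now on, $q=\lfloor c_0n\rfloor$, where $c_0\in(0,1/4)$ is so small that $\|Z_{2q}^TZ_{2q}-I\|\le1/2$ w.h.p.

## Appendix B. Proof of Theorems 1 and 2

Suppose that the weights are consistent for an admissible $\mathcal K\ne0$. Differences of support points of $V_0$ span a dense subspace of $\ell^2$, and $\sqrt{\mathcal K}=D^*\mathcal R^{1/2}$ vanishes on its orthogonal complement. Hence $g=D(v-v')\ne0$ for two support points $v,v'$. Now
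$$\langle g,B_ng\rangle=s_n(v,v)-2s_n(v,v')+s_n(v',v')\to|g|^2.$$
Normalize $|g|=1$ and put $x=Jg$, so that $|x|\to1$.

*Step 1: the least squares residual.* Let $y=\mathcal R^{1/2}g-Tx$ and $u=\mathcal R^{1/2}y$, so that $u_k=\lambda_k(g_k-z_k^Tx)$. The normal equation $T^*y=0$ reads
$$\sum_ku_kz_k=0.\tag{8}$$
It also gives $|y|^2=\langle u,g\rangle\le|u|$. By (8), w.h.p.,
$$\tfrac12\sum_{k\le2q}u_k^2\le\Big|\sum_{k>2q}u_kz_k\Big|^2\le\|A_{2q}\|\,|y|^2.$$
Moreover, $\sum_{k>2q}u_k^2\le\lambda_{2q}|y|^2$ and $\lambda_{2q}\le r_q/q$. With (4), these bounds give $|u|^2\le C(r_q/n)|y|^2$. Therefore
$$|u|\le Cr_q/n\quad\text{w.h.p.}\tag{9}$$

*Step 2: identification of $x$.* By (9), $z_k^Tx\to g_k$ for each $k$. For a finitely supported $g'$, it follows that
$$|x-z_{g'}|^2\to1-2\langle g,g'\rangle+|g'|^2=|g-g'|^2.$$
Since $E|z_g-z_{g'}|^2\le|g-g'|^2$, this yields
$$|x-z_g|\to0.\tag{10}$$

*Step 3: slow variation.* Fix $\delta\in(0,c_0)$ and take $m=\lfloor\delta n\rfloor$. By (4), (9) and (10), the vector $\zeta$ of Lemma 2 satisfies, w.h.p.,
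$$|\zeta|\le\frac{|u|}{\lambda_m}+\|Z_m\|\,|x-z_g|\le\frac{Cr_m}{n\lambda_m}+o_P(1).$$
Lemma 2 forces $r_m/(n\lambda_m)\ge c\sqrt\delta$ for large $n$, with $c$ independent of $\delta$. As $n$ grows, $m$ takes every large integer value. Hence $\limsup_m m\lambda_m/r_m\le C\sqrt\delta$. Letting $\delta\to0$ proves Theorem 2, and the first condition in statement 3 of Theorem 1.

*Step 4: vanishing time correlation.* Assume (L). Since $m\lambda_m/r_m\to0$, a diagonal argument gives $m=m_n\to\infty$ with $m=o(n)$ and $n\lambda_m/r_m\to0$. Then $r_n/r_m\to1$. Put
$$\bar f_n=r_n^{-1}\sum_{k>n}\lambda_kf_k,\qquad \Gamma=\Gamma(\bar f_n).$$
The Fourier coefficients of $\bar f_n$ are the $\varrho_n(j)$. By (5),
$$\|nA_m/r_m-\Gamma\|\to0.\tag{11}$$
Equation (8) says that $A_mx-\sum_{k>m}\lambda_kg_kz_k$ lies in the range of $Z_m$. The sum has mean square norm at most $\lambda_m^2$. Multiply by $n/r_m$ and use (10) and (11). There is then a random $w\in\mathbb R^m$ with $|\Gamma z_g-Z_mw|\to0$, and $|w|=O_P(1)$ by (4).

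For every deterministic $w\in\mathbb R^m$, extended by zeros, the bound $\mathcal L\mathcal L^*\ge aI$ gives
$$E|\Gamma z_g-Z_mw|^2\ge\frac an\sum_k\|g_k\Gamma-w_kI\|_2^2\ge\frac an\min_{t\in\mathbb R}\|\Gamma-tI\|_2^2.$$
By (6), $|\Gamma z_g-Z_mw|^2$ differs from this expectation by at most $o_P(1)(1+|w|^2)$, simultaneously for all $w$. Consequently $\min_t\|\Gamma-tI\|_2^2=o(n)$.

The minimizing $t$ lies in $[a,b]$. Extended by zero, $\Gamma-tI$ differs from the Toeplitz matrix of $\bar f_n-t$ by a matrix of bounded norm and rank at most two. Reading off the $j$-th diagonal gives $(n-|j|)\varrho_n(j)^2=o(n)$ for $j\ne0$. Thus statement 1 implies statement 3.

*Step 5: sufficiency.* Assume statement 3. Since $|\varrho_n(j)|\le\sum_l\|L_l\|\|L_{l+j}\|$, which is summable in $j$, $\bar f_n\to1$ uniformly. Choose $m$ as in Step 4, and apply Lemma 3 with $\sigma=r_m/n$. By (11) and (4), $\|A-I\|\to0$ and $\|Z_m^TZ_m-I\|\to0$. Also $\lambda_m\|A_m^{-1}\|\to0$. Therefore
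$$\big\|B_n-\big((I+\Delta)^{-2}\oplus0\big)\big\|\to0.$$
Each fixed entry of $\Delta$ tends to zero, which proves the last assertion of Theorem 1. Since $\bar V\to0$, statement 2 follows. It implies statement 1 by taking $\mathcal K=\mathcal R$. ∎

## Appendix C. Proof of Theorem 3

Step 3 below uses the leave-one-out resolvent method. A related frequency-dependent equation describes the limiting spectrum of linear time series in the proportional regime [11].

*Step 1: the equations (2).* Let $\Phi(h)$ be the right-hand side of the first equation. The positive functions in $\mathcal C$ form a complete space for the distance $\|\log(h/h')\|_\infty$. For each $\eta\ge0$, the map $\eta+\Phi$ contracts this distance by the factor $1-\beta$. It thus has a unique fixed point $h_\eta$, and $h=h_0$.

The derivative $\Phi'$ of $\Phi$ at $h$ preserves positivity, and $\Phi'h=(1-\beta)h$. Its norm with respect to $\|\cdot/h\|_\infty$ is therefore $1-\beta$. The second equation in (2) is $\psi=1+\Phi'\psi$, so it has a unique solution, and
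$$\psi=\sum_{j\ge0}(\Phi')^j1\ge1+(\alpha-1)h/\max h.\tag{12}$$
The implicit function theorem gives $h_\eta=h+\eta\psi+o(\eta)$ in $\mathcal C$.

Since $\oint F=I$,
$$\oint F/h^2-S_1^2=\oint(h^{-1}I-S_1)F(h^{-1}I-S_1)\ge0.$$
With (12), this gives $\Theta\ge I+(\alpha-1)S_1^{-1}/\max h$. Now $S_1^{-1}\ge(\min h)I$, and $\min h/\max h\ge a/b$ by (2). The lower bound on $\Theta$ follows.

*Step 2: reduction to independent trailing scores.* Put
$$\kappa=\int_0^\infty\frac{dt}{1+t^\alpha},\qquad \sigma=\kappa^\alpha\lambda_n,\qquad w_k=\lambda_k/\sigma.$$
By R.1, $w_{\lfloor tn\rfloor}\to(\kappa t)^{-\alpha}$ locally uniformly in $t>0$. By Karamata's theorem, $r_m\sim m\lambda_m/(\alpha-1)$.

Hence (4) gives $A_q/\sigma\le CI$ w.h.p. For a large fixed integer $N$, (5) gives $\sum_{q<k\le Nn}z_kz_k^T\ge I$ w.h.p. Thus
$$cI\le A_q/\sigma\le CI\quad\text{w.h.p.},\tag{13}$$
and Lemma 3 yields $\|B_n\|\le C$ w.h.p.

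Let $L_j^{(p)}$ retain the diagonal and the leading $p\times p$ block of $L_j$. By R.2 and dominated convergence, $\epsilon_p=\sum_j\|L_j-L_j^{(p)}\|\to0$. Mark with primes the objects built from $L_j^{(p)}$, with the same innovations and the same $\lambda_k$. The process $\xi-\xi'$ has spectral density at most $\epsilon_p^2I$. The second bound in (4), applied to it, gives
$$\|Z_q-Z'_q\|+\|A_q-A'_q\|/\sigma\le C\epsilon_p\quad\text{w.h.p.}$$
For large $p$, (13) therefore holds for $A'_q$ with adjusted constants. The inverses in (7) are then bounded, uniformly in $\Delta\ge0$, and
$$|Jg-J'g|\le C\epsilon_p|g|\quad\text{w.h.p.}\tag{14}$$
for finitely supported $g$. The spectral density $F'$ tends uniformly to $F$ as $p\to\infty$. Also $\|f'_k-f_k\|_\infty\to0$ as $k\to\infty$, so $\nu$ is unchanged.

Fix a large $p$ and drop the primes until the end of Step 4. The $z_k$, $k>p$, are now independent of each other and of $Z_p$. The closure $\mathcal F$ of $\{f_k\}$ is compact in $\mathcal C$, and its elements are at least $a/2$.

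*Step 3: the resolvent.* Fix $\eta\in(0,1]$, and put
$$G=\sum_{k>p}w_kz_kz_k^T,\qquad Q=(G+\eta I)^{-1},\qquad \tau_n(\varphi)=n^{-1}\operatorname{tr}\Gamma(\varphi)Q.$$
The functional $\tau_n$ has norm at most $1/\eta$. By (13), w.h.p. $G\ge cI$ and at least $n-1-q$ eigenvalues of $G$ are at most $C$. Hence $\tau_n\ge c$ on $\mathcal F$ w.h.p.

Let $Q_k$ be the resolvent with the $k$-th summand of $G$ removed. For fixed $\varphi\in\mathcal C$, the Sherman–Morrison formula gives
$$\frac1n\operatorname{tr}\Gamma(\varphi)=\eta\tau_n(\varphi)+\frac1n\sum_{k>p}\frac{w_k\,z_k^TQ_k\Gamma(\varphi)z_k}{1+w_k\,z_k^TQ_kz_k}.\tag{15}$$
The matrix $Q_k-Q$ has rank at most one and norm at most $1/\eta$. Moreover, $\|\Gamma(\varphi)\Gamma(f)-\Gamma(\varphi f)\|_2=o(\sqrt n)$ uniformly in $f\in\mathcal F$. Indeed, for trigonometric polynomials this difference has bounded rank and norm, and the general case follows by uniform approximation. Hanson–Wright, applied conditionally on $Q_k$, now shows that
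$$d_k=|z_k^TQ_kz_k-\tau_n(f_k)|+|z_k^TQ_k\Gamma(\varphi)z_k-\tau_n(\varphi f_k)|$$
satisfies $\max_{p<k\le n}d_k\to0$ and $\sup_{k>p}Ed_k\to0$.

Replace the two quadratic forms in (15) by these traces. For $k\le n$, each summand changes by at most $Cd_k$ w.h.p., because $\tau_n(f_k)\ge c$. For $k>n$, it changes by at most $Cw_kd_k$, because $w_k\le C$. Since $n^{-1}\sum_{k>n}w_k\le C$, it follows that
$$\oint\varphi=\tau_n(\varphi H_n)+o_P(1),\qquad H_n=\eta+\frac1n\sum_{k>p}\frac{w_kf_k}{1+w_k\tau_n(f_k)}.\tag{16}$$

For a positive continuous function $\tau$ on $\mathcal F$, R.1 and R.3 give the following limit in $\mathcal C$:
$$\frac1n\sum_{k>p}\frac{w_kf_k}{1+w_k\tau(f_k)}\to\int\!\!\int_0^\infty\frac{f\,dt}{(\kappa t)^\alpha+\tau(f)}\,\nu(df)=\int f\,\tau(f)^{\beta-1}\nu(df).\tag{17}$$
To see this, note that $n^{-1}\sum_k\delta_{(k/n,f_k)}\to dt\otimes\nu$ on $[\delta,N]\times\mathcal F$. The indices outside this range contribute $O(\delta+N^{1-\alpha})$ in the limit. The sums are locally equi-Lipschitz in $\tau$, so (17) is uniform over compact sets of such functions. W.h.p., $\tau_n|_{\mathcal F}$ belongs to one fixed compact set of this kind.

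Thus, w.h.p., $H_n$ lies in the compact set $\eta+[0,C]\cdot\overline{\operatorname{conv}}\,\mathcal F$. Both sides of (16) are then Lipschitz in $\varphi$ with a fixed constant, so (16) is uniform over compact sets of $\varphi$. Substituting $\varphi/H_n$ gives $\tau_n(\varphi)=\oint\varphi/H_n+o_P(1)$, again uniformly over compact sets. With (17), this yields $H_n=\eta+\Phi(H_n)+o_P(1)$. The contraction property implies $H_n\to h_\eta$, and hence
$$\tau_n(\varphi)\to\oint\varphi/h_\eta.\tag{18}$$

*Step 4: removal of $\eta$.* When $G\ge cI$, one has $\|Q-G^{-1}+\eta G^{-2}\|\le\eta^2/c^3$. Combine this with (18) and $h_\eta=h+\eta\psi+o(\eta)$. Letting $n\to\infty$ and then $\eta\to0$ gives, successively,
$$\frac1n\operatorname{tr}\Gamma(\varphi)G^{-1}\to\oint\frac\varphi h,\qquad \frac1n\operatorname{tr}\Gamma(\varphi)G^{-2}\to\oint\frac{\varphi\psi}{h^2}.$$
For $u\in\mathbb R^p$, the vector $Z_pu$ is independent of $G$ and has covariance $\Gamma(u^TFu)/n$. By Hanson–Wright, $Z_p^TG^{-j}Z_p$ converges to the leading block of $S_j$, for $j=1,2$. Apply (7) with $m=p$, where $\Delta\to0$.

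Restoring the primes, $|J'g|^2\to\langle g,\Theta'g\rangle$ for $g$ supported on the first $p$ coordinates. Here $\Theta'$ is computed from the block diagonal density $F'$, and $\|\Theta'-\Theta\|\to0$ as $p\to\infty$. By (14), $\langle g,B_ng\rangle\to\langle g,\Theta g\rangle$ for every finitely supported $g$. Polarization and $\|B_n\|=O_P(1)$ give (3). ∎

## Appendix D. Proof of Theorem 4 and of the ridge correction

Put $\widehat m(y)=n^{-1}\sum_i\Lambda(Y_i,y)$ and $\widehat c(y)=n^{-1}\sum_i(V_i-\bar V)\Lambda(Y_i,y)$. Then
$$\widehat M_n(y,v)=\widehat m(y)+\langle D(v-\bar V),B_nD\widehat c(y)\rangle.$$
These averages are equi-Lipschitz on the compact set $\mathcal Y$. By the ergodic theorem, they converge uniformly to $E\Lambda(Y_0,y)$ and $E[V_0\Lambda(Y_0,y)]$, and $\bar V\to0$. The second limit has compact range, and the convergence in (3) is uniform over compact sets of $g,g'$. This proves $\widehat M_n\to M_\Theta$ uniformly.

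By compactness and uniqueness, $Y_\Theta$ is continuous. For each $\epsilon>0$, the difference $M_\Theta(y,v)-M_\Theta(Y_\Theta(v),v)$ is therefore bounded away from zero on $\{d_\infty(y,Y_\Theta(v))\ge\epsilon\}$. Uniform convergence of the minimizers follows. ∎

For the claim in Section 6, let $H=(\mathcal R+n^{-1}I)^{-1/2}$ and $w_k=\lambda_k/(\lambda_k+n^{-1})$. By dominated convergence, $W=\sum w_k=o(n)$. Choose $m\to\infty$ with $m=o(n)$ and $W/m\to0$, so that $w_m\to0$.

The operator $H\widehat{\mathcal R}H$ is the Gram matrix of the vectors $\sqrt{w_k}\,z_k$. The first bound in (4) for $k\le m$, and the second for $k>m$, give $\|H(\widehat{\mathcal R}-\mathcal R)H\|\to0$. Hence
$$\big\|\mathcal R^{1/2}(\widehat{\mathcal R}+n^{-1}I)^{-1}\mathcal R^{1/2}-\operatorname{diag}(w_k)\big\|\to0.$$
Since $w_k\le1$ and $w_k\to1$ for each $k$, (3) holds with $\Theta=I$. ∎
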